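# Swing-Up of Many Pendulums on One Cart: Majorizing Measures and a Sharp log² n Law for the Long-Horizon Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the simultaneous swing-up of $n$ frictionless pendulums of distinct lengths on one cart. The cart acceleration is the only input, and the cart travel is unrestricted. For fixed lengths and a horizon $T\to\infty$, the least control energy is asymptotic to $d_2^2/T$ and the least control amplitude to $d_\infty/T$. We determine $d_2$ and $d_\infty$ up to absolute factors, for every $n$ and every set of distinct lengths. Both are comparable to the majorizing-measure functional that governs almost everywhere convergence of orthogonal series. In the worst case, the energy constant is of order $\log^2 n$ times that of the longest pendulum alone, whereas averaging predicts order $n$. For two pendulums, averaging gives the correct energy constant only on a discrete set of rational frequency ratios. This set contains every large even integer and no quotient of odd integers.

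## I. Introduction

Swinging up a pendulum with a weak actuator is a standard test for nonlinear control. Energy-based designs exist for one and two pendulums on a cart [2], [3], and a weakly actuated double pendulum is swung up along its nonlinear modes in [4]. The minimum-energy problem is examined by Sakamoto [1]. He finds numerically that the cost decreases toward zero as the number of swings grows, and relates this to a Jordan block of size four in the monodromy along the free oscillations. He proposes extending the analysis to more general systems.

When the infimum is zero, the informative quantity is the rate at which it is approached. With one fast angle, such questions are treated by averaging [5], [6]. There is also an asymptotic theory for several linear oscillators [7], whose frequencies the control cannot change. With several nonlinear oscillators, the control moves the frequencies and can create resonances. Capture into resonance is classical for prescribed perturbations [8] and is exploited in autoresonance [9]. Its role in optimal control is less well understood; see [10] for a numerical study of resonance crossing with two angles. These works do not give the optimal cost for many pendulums.

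In this paper, we treat $n$ frictionless pendulums of lengths $0<l_1<\dots<l_n$, driven by the acceleration of one cart with unrestricted travel. As $T\to\infty$ with the lengths fixed, the least energy and amplitude are asymptotic to $d_2^2/T$ and $d_\infty/T$ (Theorem 4.1). The main result, Theorem 5.1, is that

$$c\,\gamma\le d_2\le d_\infty\le C\gamma,\qquad 
\gamma=\inf_\mu\max_i\int_0^{l_n}\frac{dr}{\sqrt{r\,\mu([l_i-r,l_i+r])}}. \tag{1}$$

Here $\mu$ runs over probability measures on $\{l_1,\dots,l_n\}$, and $c,C>0$ are absolute constants. For lengths equally spaced in a fixed interval, this gives $d_2^2\asymp\log^2 n$, while averaging predicts order $n$. The saving comes from merging the pendulums into larger and larger groups, each oscillating at one frequency. Theorem 6.1 shows that averaging already overestimates $d_2$ for two pendulums, except on a discrete infinite set of rational frequency ratios.

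Majorizing measures are due to Fernique and Talagrand [11]. The particular functional in (1) is the one by which Paszkiewicz [12] and Bednorz [13] characterized almost everywhere convergence of orthogonal series. Our logarithm is the counterpart of the Rademacher–Menshov logarithm. We borrow dyadic chaining and the use of an extremal measure from that theory, but none of its theorems is needed.

## II. Problem setting

Normalize gravity to one, measure the angles $\theta_i\in\mathbb R/2\pi\mathbb Z$ from the hanging position, and let $u$ be the cart acceleration:

$$\ddot\theta_i=-\nu_i^2(\sin\theta_i+u\cos\theta_i),\qquad \nu_i=l_i^{-1/2},\quad i=1,\dots,n. \tag{2}$$

The lengths are distinct throughout. As in [1], the position and velocity of the cart are ignored. The input is an acceleration, as in [2], rather than the force used in [1].

For a function on a bounded time interval, $\|\cdot\|_2$ denotes its root mean square and $\|\cdot\|_\infty$ its essential supremum. For $q\in\{2,\infty\}$, with conjugate exponent $q'$, let

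$$\rho_q(T)=T\inf\|u\|_q .$$

The infimum is over controls on $[0,T]$ that take all pendulums from rest at $\theta_i=0$ to rest at $\theta_i=\pi$. Thus the least energy $\int_0^Tu^2dt$ is $\rho_2(T)^2/T$.

The energies $e_i=\dot\theta_i^2/(2\nu_i^2)+1-\cos\theta_i$ satisfy $\dot e_i=-u\dot\theta_i\cos\theta_i$, and each must go from $0$ to $2$. On the cube $D=\{0<e_i<2\}$, pendulum $i$ oscillates with frequency $y_i=\pi\nu_i/(2K_i)$, where $K_i$ is the complete elliptic integral with parameter $e_i/2$. The frequencies are coordinates on $D$. With phases $\varphi\in\mathbb T^n$, system (2) becomes

$$\dot y=a(y,\varphi)u,\qquad \dot\varphi=y+b(y,\varphi)u, \tag{3}$$

with $a,b$ smooth. We regard $a$ as a tangent vector to $D$. Its components in the coordinates $e_i$ are $\nu_iY(e_i,\varphi_i)$, where

$$Y(e,\varphi)=-\sum_{j\ge1\text{ odd}}Y_j(e)\cos j\varphi,\qquad Y_j>0 .$$

The required facts about these coefficients are in Appendix A. Let $B(e)$ be the mean of $Y^2$, and set

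$$R(e)=\int_e^2B(s)^{-1/2}ds,\qquad R_*=R(0)<\infty,\qquad x_i=R(e_i)/\nu_i .$$

In the coordinates $x$, the mean of $aa^\top$ over $\mathbb T^n$ is the identity. Averaging therefore predicts a straight path in $x$ and the limit $\rho_2(T)^2\to R_*^2\sum_il_i$.

**Problem 1.** Decide whether $\rho_q(T)$ has a limit $d_q$.

**Problem 2.** Determine the size of $d_q$ in terms of the lengths.

**Problem 3.** Determine when the averaged value of $d_2$ is correct.

## III. Reduction to a length problem

In Sections III and IV, constants may depend on the lengths, and we omit the index $q$ from norms.

### A. The resonant metric

Let $V(y)$ be the space of $v\in\mathbb R^n$ such that $k\cdot v=0$ for every $k\in\mathbb Z^n$ with $k\cdot y=0$. Write $\mathsf M$ for the mean over $t\in\mathbb R$, and put

$$N_y(\varphi,p)=\big(\mathsf M\,|p\cdot a(y,\varphi+ty)|^{q'}\big)^{1/q'} .$$

By Weyl's theorem, the mean equals the average over the subtorus $\varphi+V(y)$. Hence $N_y$ is invariant under translation of $\varphi$ by $V(y)$. It is continuous in $(y,\varphi,p)$ as long as $V(y)$ is unchanged.

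By Lemma B.1, analyticity in $t$, and compactness, $\int_0^1|p\cdot a(y,\varphi+ty)|dt\ge c|p|$ locally uniformly in $y$. Thus $N_y(\varphi,\cdot)$ is a norm, locally uniformly equivalent to the Euclidean one. Let $L_y(\varphi,\cdot)$ be its dual norm.

As in the classical analysis near a resonance [8], we introduce a second-order *model system*

$$\dot z=w,\qquad \dot\psi=z,\qquad (z,\psi)\in\mathbb R^n\times\mathbb T^n,$$

with cost $\|L_y(\psi,w)\|$. It has two elementary properties.

- **Scaling.** Replacing $(z,\psi,w)(t)$ by $(kz,\psi,k^2w)(kt)$, with $k>0$, divides the duration by $k$ and multiplies the cost by $k^2$.
- **Connection.** Any $(z,\psi)$ can be joined to any $(z',\psi')$ in time $\sigma$ with $|w|\le|z'-z|/\sigma+C/\sigma^2$. Take $w=(z'-z)/\sigma+6\sigma^{-2}(1-2t/\sigma)\xi$, where $\xi\in[-\pi,\pi]^n$ corrects the final phase.

*Remark 3.1.* For a constant quadratic cost, the extremal equations of the model are chains of four integrators. This is the nilpotent structure observed in [1]. Here it makes the phases much cheaper to change than the energies.

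A *cycle for $v$* is a model trajectory of some duration $\sigma$ with $\psi(\sigma)=\psi(0)$ and $z(\sigma)=z(0)+\sigma v$. Let $F(y,v)=F_q(y,v)$ be the infimum of the costs of such cycles. By scaling, $F$ is positively homogeneous in $v$. Moreover,

$$p\cdot v\le F(y,v)\max_\varphi N_y(\varphi,p), \tag{4}$$

$$F(y,v)\le L_y(\varphi,v)\qquad(v\in V(y),\ \varphi\in\mathbb T^n). \tag{5}$$

Inequality (4) holds because $v$ is the mean of $w$. For (5), use $w\equiv v$, $z(0)=-\sigma v/2$ and $\psi(0)=\varphi$.

Adding $(6t/\sigma-2)(v'-v)$ to $w$ turns a cycle for $v$ into one for $v'$. So $F$ is upper semicontinuous on each of the countably many sets where $V(y)$ is constant, and is therefore Borel.

Every absolutely continuous curve in $D$ satisfies $y'\in V(y)$ almost everywhere, since the derivative of $k\cdot y$ vanishes almost everywhere on its zero set. We call $\int F(y,y')ds$ the *length* of the curve. Let $d(y,\tilde y)$ be the infimum of the lengths of curves from $y$ to $\tilde y$. By (5), $d$ is locally Lipschitz.

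Let $F_A$ denote the function $F$ for the subsystem of pendulums indexed by $A$, with $F_\emptyset=0$. Suppose that no integer relation $k\cdot y=0$ involves an index outside $A$. The phases outside $A$ are then averaged independently, and $Y$ has mean zero. Jensen's inequality shows that $N_y(\varphi,p)$ dominates the subsystem norm of $p_A$, so

$$F(y,(v_A,0))\le F_A(y_A,v_A). \tag{6}$$

For $q=2$, the quadratic form $N_y^2$ is block diagonal. Extending a cycle for $v_A$ by constant $w_j$, as in (5), gives, in the coordinates $x$,

$$F(y,v)^2\le F_A(y_A,v_A)^2+\sum_{j\notin A}v_j^2 . \tag{7}$$

### B. Comparison on a time window

Fix $y_0\in D$. Put $z=y-y_0$ and $\psi=\varphi-ty_0$, and give the model the cost defined by $L_{y_0}$. We compare it with (3) on a window $[0,\tau]$, starting from a common state $(y,\varphi)$. With the angles lifted, the final state is determined by

$$\zeta=\Big(\frac{y(\tau)-y}{\tau},\ \frac{\varphi(\tau)-\varphi-\tau y}{\tau^2}\Big).$$

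For the model, $\zeta=\tau^{-1}\int_0^\tau(w,(1-t/\tau)w)\,dt$. Freeze the phase in the cost at its initial value. By duality, the least cost of producing $\zeta$ is then the norm $|\zeta|_\varphi$ dual to

$$|(p,\tilde p)|^*_\varphi=\Big(\int_0^1N_{y_0}(\varphi,p+(1-s)\tilde p)^{q'}ds\Big)^{1/q'} .$$

For (3), write $\zeta=Z(u)$, so that $Z(0)=0$. The adjoint of $DZ(0)$ sends $(p,\tilde p)$ to the function

$$\big(p+(1-t/\tau)\tilde p\big)\cdot a+\tau^{-1}\tilde p\cdot b,$$

evaluated along the free orbit. If $y=y_0$, the normalized $L^{q'}$ norm of this function tends to $|(p,\tilde p)|^*_\varphi$ as $\tau\to\infty$. The convergence is uniform in $\varphi$ and in bounded $(p,\tilde p)$, by the uniformity in Weyl's theorem.

Given a small $\eta>0$, fix $\tau$, and then $\delta$, so that the ratio of these two norms lies in $[1-\eta,1+\eta]$ whenever $|y-y_0|\le\delta$. By duality, $|DZ(0)u|_\varphi\le(1+\eta)\|u\|$, and every $\zeta$ has a preimage under $DZ(0)$ of norm at most $|\zeta|_\varphi/(1-\eta)$.

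The endpoint map of a control-affine system is $C^1$ near zero in $L^q$, uniformly for initial states in a compact set. After decreasing $\delta$, the map $Z-DZ(0)$ is therefore $\eta$-Lipschitz on $\|u\|\le4\delta$. On that ball, $|Z(u)|_\varphi\le(1+2\eta)\|u\|$. For $|\zeta|_\varphi\le2\delta$, successive linear correction of the residual (Graves' iteration) solves $Z(u)=\zeta$ with $\|u\|\le|\zeta|_\varphi/(1-2\eta)$.

Finally, with $\tau$ fixed, $\psi$ moves by $O(\delta)$ during the window. Freezing it changes the model cost by a factor that tends to one as $\delta\to0$. This proves the following.

**Lemma 3.1.** *Given $y_0\in D$ and $\kappa>1$, there are $\tau,\delta>0$ with the following property. Start at a state with $|y-y_0|\le\delta$. Any control on $[0,\tau]$ of cost at most $\delta$, for either (3) or the model, can be replaced by a control for the other system with the same final state and at most $\kappa$ times the cost. The cost for (3) is $\|u\|$.*

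The lemma can be applied window by window to a trajectory of duration $O(T)$ and cost $O(1/T)$ that stays near $y_0$. Indeed, the cost on any one window is then $O(T^{-1/2})$.

### C. Long horizons inside the cube

*Upper bound.* Let $\rho(y,\tilde y)$ be the infimum of the numbers $H$ with this property: for all large $T$, every state over $y$ can be steered to some state over $\tilde y$ in time $T$ with $T\|u\|\le H$. Splitting the time in proportion to the two values of $H$ proves the triangle inequality for $\rho$. Lemma 3.1 with constant $w$ gives $\rho(y,\tilde y)\le C|y-\tilde y|$ locally. Here and below, a leftover part of a window is filled with $u=0$.

Let $v\in V(y_0)$, and take a cycle for $v$, of duration $\sigma$ and cost less than $H$. Repeat its control periodically. Successive periods differ only by translations in $V(y_0)$, so they have equal cost.

For large $S$, start at $z=0$ with any phase, connect to the cycle, follow it for $\lfloor S/\sigma\rfloor$ periods, and connect to $z=Sv$. Each connection can be made with cost at most $H$ in a time $\sigma_0$ independent of $S$. After padding with $w=0$, the trajectory has duration $S+2\sigma_0$ and cost at most $H$, and satisfies $|z|\le S|v|+O(1)$.

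Scale it by $k=h/S$. It now ends at $z=hv$ and has duration $S(S+2\sigma_0)/h$, which takes all large values. Its duration times its cost is at most $Hh+o(1)$ as $S\to\infty$. For small $h$, Lemma 3.1 applies. Since $\kappa>1$ and $H>F(y_0,v)$ are arbitrary,

$$\rho(y_0,y_0+hv)\le hF(y_0,v)+o(h)\qquad(h\downarrow0).$$

Along an absolutely continuous curve, $s\mapsto\rho(y(0),y(s))$ is thus absolutely continuous, with derivative at most $F(y,y')$ almost everywhere. Hence $\rho\le d$.

*Lower bound.* We use the blow-up method of the calculus of variations. Suppose that $T_j\to\infty$ and that controls $u_j$ on $[0,T_j]$ satisfy $T_j\|u_j\|\to H<\infty$.

For $q=\infty$, put $f\equiv H$. For $q=2$, pass to a subsequence along which the measures $|T_ju_j(T_js)|^2ds$ converge weakly on $[0,1]$. Let $f^2$, with $f\ge0$, be the density of the absolutely continuous part of the limit. In both cases, $\int_0^1f\le H$.

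Assume that, on an open set of parameters, the frequency curves $s\mapsto y^{(j)}(T_js)$ converge locally uniformly to a locally absolutely continuous curve $y(s)$ in $D$. Take a point $s$ at which $v=y'(s)\in V(y(s))$. For $q=2$, require also that the limit measure has derivative $f(s)^2$ there. Fix $\kappa>1$ and $\eta>0$.

For small $h$, the curve stays close to $y(s)$ on $[s,s+h]$, and $|y(s+h)-y(s)-hv|<\eta^2h$. For large $j$, the norm of $u_j$ on the corresponding time interval is at most $(f(s)+\eta)/T_j$.

Apply Lemma 3.1 at $y(s)$ to the complete windows in that interval, and scale by $k=\sqrt{T_j}$. We obtain model trajectories of durations $S_j\sim h\sqrt{T_j}$ and costs at most $\kappa(f(s)+\eta)+o(1)$. Their increments in $z$ lie within $\eta^2S_j$ of $S_jv$. A connection of duration $\eta S_j$ and cost at most $C\eta+o(1)$ completes each of them to a cycle for $v/(1+\eta)$. Therefore

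$$F(y(s),v)\le(1+\eta)\max\{\kappa(f(s)+\eta),\,C\eta\}.$$

Letting $\eta\to0$ and $\kappa\to1$ completes the proof of the next statement.

**Proposition 3.2.** *We have $\rho\le d$ on $D\times D$. For a sequence of controls as above, the limit curve satisfies $F(y,y')\le f$ almost everywhere on the open set in question. The function $f$ depends only on the controls, and $\int_0^1f\le H$.*

## IV. Connection with the hanging and upright equilibria

The coordinates (3) are singular at both ends of the swing-up. We show that the two ends contribute arbitrarily little to $\rho_q$, and that leaving $D$ gives no advantage. Write $\dot e=\hat au$, where $\hat a_i=-\dot\theta_i\cos\theta_i$.

Since the $\nu_i$ are distinct, the linearizations at the hanging and upright states are controllable. Any state within $O(\varepsilon)$ of one of them can therefore be steered to it in unit time with $|u|=O(\varepsilon)$.

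### A. Leaving the hanging position

Put $r=(\sum e_i)^{1/2}$, and let $\sigma(t)$ be the value of $\sum\hat a_i$ along the free motion from the current state. Sinusoids of distinct frequencies are independent, so $\int_0^1\sigma^2\ge cr^2$ for small $r$.

The unit-time pulse $u=-\varepsilon\sigma(t)/r$ has size $O(\varepsilon)$ and changes $r^2$ by at most $-c\varepsilon r+C\varepsilon^2$. It thus lowers $r$ by a fixed multiple of $\varepsilon$, until $r=O(\varepsilon)$. Hence a state with small $r=r_0$ can be brought to rest in time $Cr_0/\varepsilon+O(1)$ with $|u|\le C\varepsilon$.

Now reverse time. For all large $T$, a state with prescribed small energies can be reached from the hanging position with

$$T\|u\|_\infty\le Cr_0 . \tag{8}$$

### B. Reaching the upright position

Put $g=(2-e_i)_{i\le n}$. We first claim that, for small $|g|$,

$$\int_0^1(\xi\cdot\hat a)^2dt\ge c$$

along the free motion, whenever $|\xi|=1$ and some index $i$ has $|\xi_i|\ge n^{-1/2}$ and $\theta_i(0)=0$. By compactness, it suffices to prove positivity when $g=0$. In that case each $\hat a_j$ is either zero or asymptotic to a nonzero multiple of $\exp(-\nu_jt)$, and $\hat a_i$ is not zero. The rates are distinct, so $\xi\cdot\hat a$ is a nonzero analytic function. This proves the claim.

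Start with $g=g_0$ small. Wait until the pendulum with the largest $|g_i|$ passes through the bottom, which takes time at most $C\log(1/|g|)$. Then apply the unit-time pulse

$$u=h\,\xi\cdot\hat a,\qquad \xi=g/|g|,\qquad h=\min(\varepsilon,\kappa|g|),$$

with $\hat a$ evaluated along the free motion. The pulse changes $|g|^2$ by at most $-2ch|g|+Ch^2$. For a small fixed $\kappa>0$, it lowers $|g|$ by at least $ch/2$.

Repeat this until $|g|\le\varepsilon^J$, where $J\ge3$ is fixed below. The steps with $h=\varepsilon$ take total time at most $C\varepsilon^{-1}\int_0^{|g_0|}\log(1/s)\,ds$. The remaining steps reduce $|g|$ geometrically and take time $O(\log^2(1/\varepsilon))$.

Next set $u=0$, so that $\dot\theta_i^2=2\nu_i^2(1+\cos\theta_i-g_i)$. Integrating $d\theta_i/|\dot\theta_i|$ shows that, for small $\varepsilon$, an excursion outside $|\theta_i-\pi|<\varepsilon$ lasts at most $C_1\log(1/\varepsilon)$. It also shows that two excursions of one pendulum are separated by at least $c_1(J-2)\log(1/\varepsilon)$. The constants $c_1,C_1$ do not depend on $J$.

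Choose $J$ so large that an interval of length $(n+1)C_1\log(1/\varepsilon)$ meets at most one excursion of each pendulum. At some instant in this interval, no pendulum is on an excursion. The state is then within $O(\varepsilon)$ of the upright equilibrium, and we steer to it. Taking $\varepsilon$ proportional to $|g_0|\log(1/|g_0|)/T$, we reach the upright state, for all large $T$ and from any phases, with

$$T\|u\|_\infty\le C|g_0|\log(1/|g_0|). \tag{9}$$

### C. Existence of the limit

Let $e^-,e^+\in D$ tend to $(0,\dots,0)$ and $(2,\dots,2)$, respectively. Concatenating (8), Proposition 3.2 and (9) shows that $\rho_q(T)$ is bounded for large $T$, and that

$$\limsup_{T\to\infty}\rho_q(T)\le\liminf d(e^-,e^+). \tag{10}$$

Conversely, choose swing-up controls with $T_j\|u_j\|\to H=\liminf\rho_q(T)$. Since $|\dot e_i|\le\nu_i\sqrt{2e_i}\,|u|$, the rescaled energy curves are bounded in $H^1(0,1)$. A subsequence converges uniformly to an $H^1$ curve $e(s)$ from $(0,\dots,0)$ to $(2,\dots,2)$, which may leave $D$.

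For $0<e_i^-<e_i^+<2$, clip this curve:

$$\tilde e_i(s)=\min\{\max\{e_i(s),e_i^-\},e_i^+\},\qquad A(s)=\{i:e_i^-<e_i(s)<e_i^+\}.$$

Almost everywhere, $\tilde e_i'=e_i'$ for $i\in A(s)$, and $\tilde e_i'=0$ otherwise.

For fixed $s$, an integer relation among the frequencies of $\tilde e(s)$ involves a clipped coordinate only for a null set of pairs $(e^-,e^+)$. By Fubini's theorem, for almost every pair, (6) applies with $A=A(s)$ at almost every $s$.

Apply Proposition 3.2 to each subsystem $A$, on the open set where its limit energies lie in $(0,2)$. This gives $F(\tilde e,\tilde e')\le f$ almost everywhere, and so $d(e^-,e^+)\le H$. By continuity, this holds for all pairs under consideration. Together with (10), it answers Problem 1.

**Theorem 4.1.** *For system (2) with distinct lengths and $q\in\{2,\infty\}$, the limit*

$$d_q=\lim_{T\to\infty}\rho_q(T)=\lim_{e^-\to(0,\dots,0),\ e^+\to(2,\dots,2)}d(e^-,e^+)$$

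*exists and is finite.*

Using (4) with $p=-dx_n$ gives

$$d_\infty\ge d_2\ge R_*\sqrt{l_n}. \tag{11}$$

For one pendulum, (7) then yields $d_2=R_*\sqrt{l_1}$.

The least amplitude $\rho_\infty(T)/T$ is nonincreasing in $T$, since one can wait at the target. Hence the minimum swing-up time under the constraint $|u|\le\varepsilon$ is asymptotic to $d_\infty/\varepsilon$ as $\varepsilon\to0$.

## V. Mechanism and cost of collective swing-up

We now prove (1). All constants in this section are absolute. Multiplying every length by $k$ multiplies both $d_q$ and $\gamma$ by $\sqrt k$, so we assume $l_n=1$.

### A. Pendulums with a common frequency

Use the coordinates $\lambda_i=y_i^{-2}$. During the swing-up, $\lambda_i$ goes from $l_i$ to $\infty$. A *cluster* is a maximal set of indices with the same value of $\lambda_i$. For $v\in V(y)$, the components $\lambda_i'$ of $v$ agree within each cluster. Put

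$$s_i=\frac{|e_i'|}{\nu_iY_1(e_i)} .$$

By (A3),

$$s_i\asymp\frac{|\lambda_i'|}{\sqrt{\lambda_i-l_i}}\quad(\lambda_i\le2l_i),\qquad 
s_i\le C\,\frac{l_i^{3/2}|\lambda_i'|}{\lambda_i^2}\quad(\lambda_i\ge2l_i). \tag{12}$$

In particular, $s_i\le C|\lambda_i'|/\sqrt{\lambda_i-l_i}$ in both ranges.

We claim that a cluster costs, up to a constant, no more than its most demanding member:

$$F_\infty(y,v)^2\le C\sum_{\text{clusters }G}\ \max_{i\in G}s_i^2\qquad(v\in V(y)). \tag{13}$$

Let $y_G$ be the frequency of the cluster $G$. Lemma C.1 provides an almost periodic function $U$ with

$$|\mathsf M[U\cos y_Gt]|\ge2\max_{i\in G}s_i\quad\text{for every }G,$$

and with $\sup|U|^2$ bounded by the right side of (13). For $i\in G$, consider

$$h_i(\phi)=\mathsf M[\nu_iY(e_i,\phi+y_Gt)\,U(t)] .$$

This function is continuous, and $h_i(\phi+\pi)=-h_i(\phi)$. The mean of $h_i(\phi)\cos\phi$ has modulus $\frac12\nu_iY_1|\mathsf M[U\cos y_Gt]|\ge|e_i'|$. By the intermediate value theorem, $h_i(\varphi_i)=e_i'$ for some $\varphi_i$.

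With these phases, $v=\mathsf M[a(y,\varphi+ty)U(t)]$. Hence $L_y(\varphi,v)\le\sup|U|$, and (5) proves (13).

In the other direction, let $A$ be a set of indices with distinct frequencies and with $\lambda_i\le2l_i$. Then

$$\sum_{i\in A}s_i^2\le CF_2(y,v)^2 . \tag{14}$$

To see this, take $p=\sum_{i\in A}\pm s_i\,de_i/(\nu_iY_1(e_i))$, with signs chosen so that $p\cdot v=\sum_As_i^2$. For each $j$, the $j$-th harmonics of the pendulums in $A$ are orthogonal. The triangle inequality in $j$ and (A2), with $K_i\le\pi/\sqrt2$, give

$$N_y(\varphi,p)\le\sum_{j\text{ odd}}\Big(\sum_{i\in A}s_i^2\frac{Y_j(e_i)^2}{Y_1(e_i)^2}\Big)^{1/2}\le C\Big(\sum_{i\in A}s_i^2\Big)^{1/2}.$$

Now (14) follows from (4).

### B. An extremal measure

Let $\Gamma_\mu(i)$ be the integral in (1), and put $\mu_i=\mu(\{l_i\})$. Let $I$ range over the dyadic intervals $(k2^{-j},(k+1)2^{-j}]\subset(0,1]$ that contain at least one of the lengths. Define

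$$\Phi(\mu)=\sum_I\sqrt{|I|\,\mu(I)} .$$

The terms with $|I|=2^{-j}$ sum to at most $\sqrt{n2^{-j}}$. Thus $\Phi$ is continuous and attains a maximum $\Phi_*\ge1$ at some probability measure $\mu^*$.

Every weight $\mu^*_i$ is positive. Otherwise, mixing in a mass $\eta$ at $l_i$ would gain a multiple of $\sqrt\eta$ and lose only $O(\eta)$. The partial derivatives of $\Phi$ at $\mu^*$ are therefore equal. Multiplying them by $\mu_i^*$ and summing identifies their common value:

$$\sum_{I\ni l_i}\sqrt{|I|/\mu^*(I)}=\Phi_*\qquad\text{for every }i. \tag{15}$$

If $l_i\in I$ and $|I|\le r\le2|I|$, then $[l_i-r,l_i+r]\supset I$. So (15) gives $\Gamma_{\mu^*}(i)\le\Phi_*$.

If instead $|I|/2\le r\le|I|$, then $[l_i-r,l_i+r]$ lies in $3I$, the union of $I$ and its two neighbors. For every probability measure $\mu$, the Cauchy–Schwarz inequality then gives

$$\sum_i\mu_i^*\Gamma_\mu(i)\ge\frac12\sum_I\frac{\sqrt{|I|}\,\mu^*(I)}{\sqrt{\mu(3I)}}
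\ge\frac{\Phi_*^2}{2\sum_I\sqrt{|I|\mu(3I)}}\ge\frac{\Phi_*^2}{6\Phi(\mu)}\ge\frac{\Phi_*}{6}. \tag{16}$$

Consequently $\Phi_*/6\le\gamma\le\Phi_*$.

### C. Upper bound by successive merging

Assign to each $I$ the position $\lambda(I)=\sup I+|I|$. If $I^+$ is its dyadic parent, then

$$|I|\le\lambda(I^+)-\lambda(I)\le2|I| .$$

For the root $(0,1]$, we take $I^+=(0,2]$.

Also assign to $I$ a parameter interval of length

$$t_I=\Phi_*^{-1}\sqrt{|I|/\mu^*(I)},$$

ending at $1-\sum_{I'\supsetneq I}t_{I'}$. By (15), for each $i$ the parameter intervals of those $I$ that contain $l_i$ tile $(0,1]$.

During the interval assigned to $I$, move all $\lambda_i$ with $l_i\in I$ together, at constant speed, from $\lambda(I)$ to $\lambda(I^+)$. This defines a locally Lipschitz curve in $D$ on $(0,1]$. It tends to the hanging corner as the parameter tends to zero, and it ends with every $\lambda_i=4$.

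While the group $I$ moves, its members satisfy $\lambda_i-l_i\ge|I|$ and $|\lambda_i'|\le2|I|/t_I$. Each cluster is a union of such groups. By (12) and (13),

$$\int_0^1F_\infty^2\,ds\le C\sum_I\frac{|I|}{t_I}=C\Phi_*^2 .$$

The length of this part is thus at most $C\Phi_*$.

Finally, move the single remaining cluster from $\lambda=4$ to $\infty$. By (12) and (13), the added length is at most $C\int_4^\infty\lambda^{-2}d\lambda$. Theorem 4.1 gives $d_\infty\le C\Phi_*$.

### D. Lower bound for arbitrary motions

Let $\mu$ be any probability measure with positive weights on the lengths. Put $r_i=\lambda_i-l_i$ and $m_i(r)=\mu([l_i-r,l_i+r])$, and define

$$W=\sum_i\mu_i\int_0^{\min(r_i,l_i)}\frac{dr}{\sqrt{r\,m_i(r)}} .$$

We show that $|W'|\le CF_2$ almost everywhere along every absolutely continuous curve in $D$.

Only indices with $r_i<l_i$ contribute to $W'$. Let $G$ be the set of such indices in one cluster, if it is nonempty. Write $\lambda_G'$ for their common velocity and $r_G=\min_Gr_i$.

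Consider the members of $G$ with $2^kr_G\le r_i<2^{k+1}r_G$. They have the same $\lambda_i$, so their lengths differ by less than $2^kr_G$. For each of them, $m_i(r_i)$ is therefore at least their total mass. It follows that

$$\sum_{i\in G}\frac{\mu_i}{r_im_i(r_i)}\le\sum_{k\ge0}\frac1{2^kr_G}=\frac2{r_G}.$$

Two applications of the Cauchy–Schwarz inequality yield

$$|W'|\le\sum_G|\lambda_G'|\sqrt{\frac{2\mu(G)}{r_G}}\le\Big(2\sum_G\frac{|\lambda_G'|^2}{r_G}\Big)^{1/2}\le CF_2 ,$$

where $\mu(G)=\sum_{i\in G}\mu_i$. The last step uses (12) and (14), with one index attaining $r_G$ chosen from each $G$.

The total increase of $W$ between the two corners is thus at most $Cd_2$. To account for the range $r>l_i$, note that $m_i(r)\ge\mu([0,r])$ there. Hence

$$\sum_i\mu_i\int_{l_i}^1\frac{dr}{\sqrt{r\,m_i(r)}}\le\int_0^1\sqrt{\frac{\mu([0,r])}{r}}\,dr\le2 .$$

Together with (11), this gives

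$$\sum_i\mu_i\Gamma_\mu(i)\le Cd_2 . \tag{17}$$

Taking $\mu=\mu^*$ and using (16), we find $\Phi_*\le Cd_2$. We have proved the main result, which answers Problem 2.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for every $n\ge1$ and all lengths $0<l_1<\dots<l_n$, the long-horizon constants of system (2) satisfy*

$$c\gamma\le d_2\le d_\infty\le C\gamma ,$$

*where $\gamma$ is defined in (1).*

To evaluate these bounds, suppose that $l_n=1$ and that the lengths meet $n_j$ dyadic intervals of size $2^{-j}$. The Cauchy–Schwarz inequality gives

$$\Phi_*\le\sum_{j\ge0}\sqrt{2^{-j}n_j},\qquad n_j\le\min(2^j,n).$$

For equally spaced lengths $l_i=l_0+ih/n$, take $\mu$ uniform. Then $m_i(r)\le3r/h$ for $r\ge h/n$, so $\Gamma_\mu(i)\ge\sqrt{h/3}\,\log n$. Inequality (17) is invariant under scaling and applies here. We obtain the following.

**Corollary 5.2.** *Let $q\in\{2,\infty\}$.*

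1. *For all distinct lengths, $d_q\le C\sqrt{l_n}\log(2n)$.*
2. *If $l_i=l_0+ih/n$, with $l_0\ge0$ and $h>0$, then $d_q\ge c\sqrt h\log n$. Thus the supremum of $d_2^2/l_n$ over sets of $n$ distinct lengths is of order $\log^2(2n)$.*
3. *If $l_n=1$ and $n_j\le M2^{\beta j}$ for all $j$, with $\beta<1$, then $d_q$ is bounded in terms of $M$ and $\beta$ alone, independently of $n$.*

## VI. Comparison with averaging

In this section $q=2$, and velocities are written in the coordinates $x$.

### A. The averaged value is an upper bound

The resonant points form a null set. Almost every small translate of a segment in $D$ is therefore nonresonant almost everywhere. By (7) and the continuity of $d$,

$$d(x,\tilde x)\le|x-\tilde x| . \tag{18}$$

Similarly, take a curve for a subsystem $A$. Add a pendulum $j\notin A$ whose coordinate $x_j$ moves in proportion to the $F_A$-length traveled. After almost any small shift of $x_j$, inequality (7) applies almost everywhere. Writing $d_2(A)$ for the constant of the subsystem, we get

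$$d_2(A\cup\{j\})^2\le d_2(A)^2+R_*^2l_j . \tag{19}$$

Hence $d_2^2\le R_*^2\sum l_i$, and equality forces equality for every pair of pendulums.

Now let $n=2$, $\nu_1=\alpha>1$ and $\nu_2=1$. The averaged path is the segment from $x^0=R_*(1/\alpha,1)$ to $0$. We call it the *diagonal*. On it $K_1=K_2$, so the frequency ratio is constantly $\alpha$.

The form $N_y^2$ has matrix $\left(\begin{smallmatrix}1&\sigma\\\sigma&1\end{smallmatrix}\right)$, where $\sigma$ depends on $y$ and $\varphi$. Since $Y$ has only odd harmonics, $\sigma=0$ unless

$$\frac{y_1}{y_2}=\frac{\alpha K_2}{K_1}=\frac PQ$$

with $P,Q$ coprime and odd. In that case, with $\eta_j=Y_j/\sqrt{2B}$,

$$\sigma=\sum_{j\text{ odd}}\eta_{Qj}(K_1)\,\eta_{Pj}(K_2)\cos j(Q\varphi_1-P\varphi_2).$$

Thus $\sigma$ takes every value in $[-\bar\sigma,\bar\sigma]$, where $\bar\sigma>0$ is the sum of the coefficients. For $v\in V(y)$, inequality (4) with $p=v$ and inequality (5) give

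$$|v|^2-2\bar\sigma|v_1v_2|\le F^2\le\min_{|\sigma|\le\bar\sigma}\frac{|v|^2-2\sigma v_1v_2}{1-\sigma^2}. \tag{20}$$

In particular, if $v_1v_2\ge\kappa|v|^2$ with $\kappa>0$, then

$$F^2\le\big(1-\kappa\min(\bar\sigma,\kappa)\big)|v|^2 . \tag{21}$$

### B. Resonant shortcuts near the upright position

If $\alpha$ is a quotient of odd integers, the diagonal is itself such a resonance. Use (21) on a compact subsegment and (18) on the rest. This gives $d_2<|x^0|$.

For other ratios, we find a shortcut near the upright corner. Fix $M>1$ and let $1<\alpha\le M$. Constants in this subsection depend only on $M$. Suppose that $P,Q$ are coprime and odd, that $Q$ is large, and that

$$|\alpha-P/Q|\le12/Q^2 . \tag{22}$$

Consider the resonant arc

$$K_2=\frac{P}{\alpha Q}K_1,\qquad Q\le K_1\le Q+1,$$

and let $\ell$ be its Euclidean length. On this arc, $K_2-K_1=O(1/Q)$. By (A5), it lies at distance comparable to $\ell$ from $0$ and within $O(\ell/Q)$ of the diagonal. Its tangent makes an angle $O(1/Q)$ with the diagonal.

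Join $x^0$ to the beginning of the arc, and the end of the arc to $0$, by segments. Each of the three pieces is longer than its projection on the diagonal by $O(\ell/Q^2)$. Their total Euclidean length is therefore $|x^0|+O(\ell/Q^2)$.

On the other hand, (A4) gives $\bar\sigma\ge\eta_Q(K_1)\eta_P(K_2)\ge c/Q$ along the arc. By (18) and (21),

$$d_2\le|x^0|+C\ell/Q^2-c\ell/Q<|x^0|$$

as soon as $Q>Q_0(M)$.

Such $P,Q$ exist unless $\alpha$ is rational with denominator at most $Q_0$. Indeed, outside that case there is a reduced fraction $P_1/Q_1$ with $Q_1>Q_0$ and $|\alpha-P_1/Q_1|\le Q_1^{-2}$: take $\alpha$ itself or a continued-fraction convergent.

If $P_1$ and $Q_1$ are both odd, we are done. Otherwise, consider the solutions of $PQ_1-QP_1=1$. One of $P,Q$ is always odd, and adding $(P_1,Q_1)$ changes the parity of the other. So there is a solution with both odd and $Q_1\le Q<3Q_1$. It satisfies (22), since $Q_1^{-2}+(QQ_1)^{-1}\le12/Q^2$.

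### C. Large even ratios

Let $\alpha$ be an even integer, and let $p^0=x^0/|x^0|$. We show that, if $\alpha$ is large, then $F\ge|p^0\cdot v|$ for all $y\in D$ and $v\in V(y)$. Integration along curves then gives $d_2\ge|x^0|$.

By (4), only the odd resonances need attention. There $v$ is a multiple of $(w_1/\alpha,w_2)$, where $w_i=K_i\varrho(K_i)$ and $\varrho=-dR/dK$. For this vector, (A6) gives

$$|v|^2-(p^0\cdot v)^2=\frac{(w_1-w_2)^2}{\alpha^2+1}\ge\frac{w_1w_2}{2\alpha^2}\log^2\frac{w_1}{w_2}\ge\frac{c\,w_1w_2}{\alpha^2}(K_1-K_2)^2 . \tag{23}$$

Put $\xi=P/K_2=\alpha Q/K_1$. Since $\alpha Q$ is even and $P$ is odd,

$$|K_1-K_2|=|\alpha Q-P|/\xi\ge1/\xi .$$

Using (A4) and the inequality $t^4\exp(-t)\le Ct^{-2}$, we obtain

$$\bar\sigma\le\frac C{\alpha^2}\sum_{j\ge1}(j\xi)^4\exp(-j\xi)\le\frac C{\alpha^2\xi^2}\le\frac C{\alpha^2}(K_1-K_2)^2 .$$

Therefore $2\bar\sigma v_1v_2\le C\alpha^{-3}w_1w_2(K_1-K_2)^2$. All constants here are absolute, so for large $\alpha$ this is smaller than the right side of (23). The lower bound in (20) proves the claim.

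Collecting the three subsections gives our answer to Problem 3.

**Theorem 6.1.** *For system (2) with distinct lengths, $d_2^2\le R_*^2\sum_il_i$. Let $\mathcal E\subset(1,\infty)$ be the set of ratios $\sqrt{l_2/l_1}$ for which equality holds when $n=2$. Then:*

1. *$\mathcal E$ consists of rational numbers, and $\mathcal E\cap(1,M]$ is finite for every $M$.*
2. *$\mathcal E$ contains no quotient of two odd integers.*
3. *$\mathcal E$ contains every sufficiently large even integer.*

*For $n>2$, equality requires $\sqrt{l_j/l_i}\in\mathcal E$ for all $i<j$.*

## VII. Conclusions

For pendulums of distinct lengths on one cart, the least swing-up energy decays like a constant over the horizon. Up to absolute factors, the constant is the square of a majorizing-measure functional of the lengths. The same functional governs the minimum time under a small acceleration bound. Successive merging into groups of equal frequency is optimal up to these factors, and it lowers the worst-case energy constant from the averaged order $n$ to order $\log^2n$.

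The limit $T\to\infty$ is taken with the lengths fixed, and we give no convergence rate uniform in $n$. We also have not determined every element of $\mathcal E$. In particular, the ratio $2$ remains undecided.

## Appendix A. Estimates for the free pendulum

Put $m=e/2$ and

$$K=K(m)=\int_0^{\pi/2}(1-m\sin^2t)^{-1/2}dt,\qquad K'=K(1-m),\qquad \Omega=\frac{\pi}{2K}.$$

A free pendulum with $\nu=1$ satisfies $\dot\theta=2\sqrt m\,\mathrm{cn}(t\,|\,m)$, has phase $\varphi=\Omega t$, and has $Y=-\dot\theta\cos\theta=d^3\theta/dt^3$. The Fourier series of $\mathrm{cn}$ [14] reads

$$\dot\theta=4\Omega\sum_{j\text{ odd}}\operatorname{sech}(j\Omega K')\cos j\varphi .$$

Therefore

$$Y_j=4\Omega\,(j\Omega)^2\operatorname{sech}(j\Omega K'). \tag{A1}$$

Since $\Omega K'\ge1/K$,

$$Y_j/Y_1\le2j^2\exp(-(j-1)/K). \tag{A2}$$

Near $m=1$, we have $K=f_1(m)\log\frac{16}{1-m}+f_2(m)$, where $f_1,f_2$ are analytic, $f_1(1)=\frac12$ and $f_2(1)=0$ [14]. Writing $K_m,K_{mm}$ for derivatives in $m$, it follows that, as $K\to\infty$,

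$$\frac{de}{dK}=64\exp(-2K)\big(1+O(\exp(-K))\big),\qquad \frac{K_{mm}}{K_m^2}\to2 .$$

Let $X=\lambda/l=(2K/\pi)^2$. As $e\to0$, we have $X-1\sim e/4$, $de/dX\to4$ and $Y_1\sim\sqrt{2e}$. As $K\to\infty$, we have $Y_1\asymp K^{-3}$. Hence

$$\frac1{Y_1}\frac{de}{dX}\asymp(X-1)^{-1/2}\quad(1<X\le2),\qquad \frac1{Y_1}\frac{de}{dX}\le CX^{-2}\quad(X\ge2). \tag{A3}$$

Next,

$$KB=\int_0^\pi\cos^2\theta\,\sqrt{2(e-1+\cos\theta)_+}\;d\theta .$$

The right side increases with $e$ and differs from its positive value at $e=2$ by $O(\sqrt{2-e})$. Also, $B\sim e$ as $e\to0$. Thus $R_*<\infty$, and $B\asymp1/K$ for $K\ge2$.

Using (A1) for $K\ge2$, and $\eta_j\le Y_j/Y_1$ with (A2) for $K\le2$, we obtain for odd $j$

$$\eta_j\le C(j/K)^2\exp(-j/K),\qquad 
\eta_j\ge c_MK^{-1/2}\quad\text{if }K\ge2,\ \tfrac12\le j/K\le2M . \tag{A4}$$

The function $\varrho=-dR/dK=B^{-1/2}\,de/dK$ satisfies, for some $c_0>0$,

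$$\varrho=c_0\sqrt K\exp(-2K)\big(1+O(\exp(-K))\big),\qquad R\asymp\varrho\qquad(K\to\infty). \tag{A5}$$

Finally, the Cauchy–Schwarz inequality, applied to the integrals for $K$, $K_m$ and $K_{mm}$, gives $KK_{mm}\ge3K_m^2$. Since $K\varrho=2K^{3/2}/(K_m\sqrt{KB})$ and $KB$ increases,

$$\frac d{dK}\log(K\varrho)\le\frac3{2K}-\frac{K_{mm}}{K_m^2}\le-\frac{K_{mm}}{2K_m^2}\le-c . \tag{A6}$$

The last inequality holds because $K_{mm}/K_m^2$ is positive and continuous on $[0,1)$ and tends to $2$ as $m\to1$.

## Appendix B. Independence of the input gains

**Lemma B.1.** *For distinct lengths, $e\in D$ and $\varphi\in\mathbb T^n$, the functions $f_i(t)=Y(e_i,\varphi_i+y_it)$ are linearly independent.*

*Proof.* Each $f_i$ is a multiple of the second derivative of $\mathrm{cn}(\nu_i(t-t_i)\,|\,e_i/2)$, with $t_i$ real. Put $h_i=K_i'/\nu_i$. Then $f_i$ is meromorphic, has a real period, changes sign under $t\mapsto t+2\mathrm ih_i$, and has its poles on the lines $\operatorname{Im}t\in h_i+2h_i\mathbb Z$ [14].

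Suppose that a nontrivial relation $\sum p_if_i=0$ holds, and discard the indices with $p_i=0$. Let $h=\min h_i$, $A=\{i:h_i=h\}$ and $f=\sum_Ap_if_i$. Since $f=-\sum_{i\notin A}p_if_i$, it is holomorphic and bounded on $|\operatorname{Im}t|\le h$. It also changes sign under $t\mapsto t+2\mathrm ih$. Liouville's theorem gives $f=0$.

The frequencies $y_i$, $i\in A$, are distinct. Indeed, $hy_i=\pi K_i'/(2K_i)$ determines $e_i$, and hence determines $\nu_i=K_i'/h$. The lowest of these frequencies therefore occurs in exactly one term of $f$. Its coefficient is nonzero by (A1), a contradiction. ∎

## Appendix C. A bounded input with large Fourier coefficients

The following is a form of the de Leeuw–Kahane–Katznelson theorem [15]. The proof is Nazarov's [16].

**Lemma C.1.** *Given finitely many distinct frequencies $\omega_k>0$ and numbers $A_k\ge0$, there is a real almost periodic function $U$ with*

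$$\sup|U|\le7\pi\Big(\sum A_k^2\Big)^{1/2},\qquad|\mathsf M[U\cos\omega_kt]|\ge A_k\quad\text{for all }k .$$

*Proof.* We may assume $\sum A_k^2=1$. Let $\Psi'=\arctan$, and choose the signs in $f=\sum\pm A_k\cos\omega_kt$ to maximize $\mathsf M\,\Psi(f)$. Reversing the $k$-th sign cannot increase this mean. With $h=|f|+2A_k|\cos\omega_kt|$, Taylor's formula and the Cauchy–Schwarz inequality therefore give

$$|\mathsf M[\arctan(f)\cos\omega_kt]|\ge A_k\,\mathsf M\frac{\cos^2\omega_kt}{1+h^2}\ge A_k\frac{(2/\pi)^2}{1+\mathsf Mh^2}.$$

Since $\mathsf Mh^2\le9/2$, the right side is at least $A_k/14$. Take $U=14\arctan f$. ∎
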